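# Near-Optimal Knock-Pick Planning for Tightly Packed Objects of General Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clearing a crowded table with a gripper requires knocks as well as picks, and a knock needs a free ray to the edge of the workspace. Optimal plans are known to be efficiently computable for identical blocks on a grid. This work gives an approximation scheme for objects of any bounded shape on an occupancy grid, with any local grasping rules, bounded action costs, and knocks in the four axis directions. It requires that every object can be extracted at bounded cost as a last resort, or that the objects are knockable cubes in aligned stacks that must all be cleared. On an $N\times N$ table it finds a plan within $\varepsilon N^2$ of the optimal cost, in $O(N^4)$ time for fixed $\varepsilon$. This is a $(1+\varepsilon)$-approximation when the objects to be removed fill a constant fraction of the table. The main ingredient is a structure theorem: after a small fraction of the table is discarded, any plan can be reordered into a bounded number of raster sweeps. A reduction using only identical cubes shows that, unless P = NP, the scheme cannot be made exact, and neither the density requirement nor the last-resort requirement can simply be dropped.

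## 1 Introduction

A parallel gripper needs room for its fingers, and tightly packed objects leave none. Lu and Shome [11] address this with a *knock*, which drives an object along an unobstructed row or column. They ask whether optimal knock-pick (KP) plans can be computed efficiently in tightly packed scenes, and show that they can for identical blocks on a grid with a standard gripper. Other shapes, other end-effectors and pushes that move several objects are left open. The question studied here is: *how well can KP plans be optimized when nothing special is known about the objects or the gripper?*

The solution in [11] depends on a coincidence. For grid blocks, every cover by the local gadgets of that paper can be executed in some order, so the rays may be ignored during optimization. This fails already for identical cubes offset by half a side. A cheap knock may then be available in only one direction, its ray may cross the whole table, and the preferred knocks of distant objects may block each other in a cycle. Cutting the table into small pieces does not help by itself, because the rays pass through the cuts.

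The core result is that *tight packing makes these long-range constraints manageable*. A dense scene has about $N^2$ objects but only about $N$ lines along which rays can run. Each line is cleared monotonically from its ends, so two opposing clearing fronts can pass each other only once. This leads to a proof that a bounded number of raster sweeps is nearly as good as any plan. The coordination between different parts of the table then takes only a bounded amount of information per row and per column, which can be optimized by sampling.

The contributions are as follows. They concern objects and actions of bounded size and cost, with knocks along the axes.

(i) A structure theorem reorders a plan into a bounded number of sweeps, after discarding an arbitrarily small fraction of the table (Theorem 1).

(ii) An algorithm finds a plan within $\varepsilon N^2$ of the optimum, provided that objects can be extracted as a last resort, or are knockable stacked cubes that must all be cleared (Theorem 2). For $n=\Omega(N^2)$ objects to be removed, it is a $(1+\varepsilon)$-approximation in deterministic time $O(n^2)$. A randomized version has the same guarantee in expectation and takes time $O(n)$.

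(iii) For identical cubes with half-side offsets, exact planning is NP-hard in dense scenes. Approximation schemes are ruled out, unless P = NP, both in sparse scenes and in dense scenes without extractions (Theorem 3).

## 2 Related Work

*Object Rearrangement.* Han et al. [9] relate optimal tabletop rearrangement with overhand grasps to feedback vertex sets and tours. There the difficulty lies in occupied goals and in travel. Here, as in [11], placement is unconstrained and the difficulty lies in gaining access to the objects.

*Non-prehensile Manipulation.* Pushing has long been used to enable grasps in clutter [5], and toppling can shorten plans for stacks [12]. The closest work is [11], from which the knock primitive and the ray constraint are taken. Its matching algorithm is exact for one shape, one gripper and uniform costs. The sweep order below can be seen as an extension of its execution from a corner of the table.

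*Packing Assemblies.* Assembly planning offers general methods for finding feasible removal sequences [8, 13]. Results on optimizing them are largely negative. Goldwasser and Motwani [7] show that the number of translations to infinity needed to free one of $n$ unit disks is quasi-NP-hard to approximate within $2^{\log^{1-\gamma}n}$, for every $\gamma>0$. Theorem 2 identifies a broad regime in which a disassembly problem with translations to infinity has an approximation scheme.

*Approximation Schemes.* Cutting a planar instance into bounded pieces goes back to Hochbaum and Maass [10] and Baker [4]. Exhaustive sampling for dense problems is due to Arora, Karger and Karpinski [3] and Goldreich, Goldwasser and Ron [6]. Lemma 6 is the form of this method used for free games by Aaronson, Impagliazzo and Moshkovitz [1]. Choosing a favorable scale by pigeonhole is also standard. These methods do not enforce a global ordering constraint. The new step is the structure theorem that makes them applicable.

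## 3 Problem Formulation

The workspace is the set of *sites*
$$\mathcal H=\{0,\dots,N-1\}^2\times\{0,\dots,\Delta-1\},$$
where the last coordinate is height. *Horizontal* and *vertical* always refer to the two axes of the top view, and $\mathcal D$ is the set of the four directions along them.

**Definition 1 (Scene).** A scene consists of pairwise disjoint nonempty sets of sites, called *objects*. Some or all of the objects are designated as *targets*.

### 3.1 Manipulation primitives

The input lists the available actions. An action $a$ has:

- a *body* $B_a$, which is the union of one or more objects;
- a *clearance set* $Z_a\subseteq\mathcal H$;
- a cost in $\{1,\dots,C\}$;
- optionally, a direction $d_a\in\mathcal D$.

An action with a direction is a *knock*, and its ray is
$$\mathsf{Ray}(a)=\{s+t\,d_a : s\in B_a,\ t=1,2,\dots\}.$$
Other actions have an empty ray.

**Feasibility.** An action is feasible if the objects of its body are present and no other present object meets $Z_a\cup\mathsf{Ray}(a)$. Executing it removes the objects of its body.

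Clearance sets can describe fingers of any shape, multi-object grasps, and the requirement that nothing rests on an object. In the model of [11], a pick costs 1 and needs two opposite neighboring sites free. A knock costs 2, since the displaced block is then picked.

**Definition 2 (KP planning).** A *plan* is a sequence of feasible actions that removes every target. Its cost is the sum of the costs of its actions. The least cost of a plan is $\mathsf{OPT}$.

**Assumption 1 (Bounded local actions).** The integers $\Delta$ and $C$ are constants. For every action, the top view of $B_a\cup Z_a$ fits in a $\Delta\times\Delta$ square.

Rays are not restricted by this assumption. Apart from duplicates, there are $O(N^2)$ actions.

**Assumption 2 (Last resort).** One of the following holds.

(a) Every object has an *extraction*: an action that removes it alone, with empty clearance set and no direction.

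(b) Every object is a single site and is a target, and the objects form gapless stacks standing on the table. Every action removes one object and has all sites above that object in its clearance set. Every object has a *plain knock* in each direction, whose clearance set consists of just those sites.

An extraction models a slow but dependable alternative, such as a change to a suction tool. Case (b) needs no such tool. It contains the setting of [11], and also allows stacking, arbitrary grippers, and costs that vary with the block and the direction.

## 4 Methodology

The method has four steps: (i) confine each action to a cell of bounded size; (ii) reorder the plan into a bounded number of sweeps; (iii) encode sweep plans by bounded timetables for rows and columns; and (iv) optimize the timetables by sampling. Sections 4.1–4.4 use Assumption 2(a). Case (b) is reduced to it in Section 4.5.

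### 4.1 Cells and Sweeps

Fix an integer $k\ge\Delta$, and let $m$ be the least power of two with $km\ge N$. Enlarge the table to side $km$ and divide it into $m\times m$ *cells* of side $k$. A *band* is a row or column of cells.

A *lane* is a horizontal or vertical line of sites together with one of its two directions. The lanes *of* a band are those running along it. There are $q=k\Delta$ of them in each direction, so there are $4qm$ lanes in all. The cells on a lane are numbered $1,\dots,m$, starting at the end toward which the lane points.

**Definition 3 (Cellular plan).** A plan is *cellular* if it consists of a *prefix* of extractions followed by a *main part*, such that:

- the prefix removes every object that is not contained in one cell;
- each main action has its body and clearance set in one cell.

**Lemma 1 (Cellular plans suffice).** Some cellular plan costs at most $\mathsf{OPT}+4C\Delta^2km^2$.

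*Proof.* Take an optimal plan and delete every action whose body and clearance set do not lie in one cell. Extract at the start the objects of these actions and all objects not contained in one cell. Removing objects earlier does not obstruct the remaining actions. By Assumption 1, the extracted objects lie within $\Delta$ sites of a cell boundary, and there are at most $4\Delta^2km^2$ such sites. ∎

To *discard* a cell is to delete its main actions and extract its remaining objects in the prefix. This leaves a cellular plan and adds at most $Ck^2\Delta$ to the cost.

For main actions, write $a\prec a'$ if $a$ precedes $a'$ and either they lie in the same cell or $B_a$ meets $\mathsf{Ray}(a')$. Every object that could obstruct $a'$ is removed in the prefix or by some $a\prec a'$. Hence every reordering of the main part that respects $\prec$ is feasible.

Let the *headings* $d_1,d_2,\dots$ cycle through $\mathcal D$. For each $p$, let $d_{p,1},d_{p,2},\dots$ alternate between the two directions perpendicular to $d_p$.

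**Definition 4 (Sweep plan).** A *$(P,S)$-sweep plan* is a cellular plan whose main actions carry labels $(p,s)$, with *sweep* $p\in\{1,\dots,P\}$ and *pass* $s\in\{1,\dots,S\}$, subject to two conditions.

1. A knock labeled $(p,s)$ has direction $d_p$ or $d_{p,s}$.
2. The sweeps are executed in increasing order. Sweep $p$ visits the bands perpendicular to $d_p$ one at a time, starting from the side toward which $d_p$ points. In each band it makes passes $1,\dots,S$. Pass $s$ visits the cells of the band starting from the end toward which $d_{p,s}$ points, and executes in each cell the actions labeled $(p,s)$.

The order in condition 2 is called the *sweep order*. For example, a sweep heading up works through the rows from top to bottom. It goes back and forth in each row and never knocks downward.

### 4.2 Fronts and Epochs

Fix a cellular plan. In this subsection and the next, time refers to its main part, before any cell is discarded.

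**Definition 5 (Fronts and stretches).** The *front* of a lane is the first cell in which the lane meets a present object, or cell $m$ if there is none. Its number never decreases. The *stretch* of a lane during a run of consecutive actions is the interval of cells from its front before the run to its front after the run, inclusive.

**Lemma 2 (Stretches contain the dependencies).** Consider a run of consecutive actions.

(i) If it contains a knock $a$, then the cell of $a$ lies in the stretch of a lane of direction $d_a$.

(ii) If it contains $a\prec a'$ in different cells, then $a'$ is a knock, and both cells lie in the stretch of one lane of direction $d_{a'}$. The cell of $a$ comes first on that lane.

*Proof.* Just before a knock, every lane of its direction that meets its body has its front at its cell, since the ray is clear. This proves (i). In (ii), some lane of direction $d_{a'}$ meets both bodies, with $B_a$ in an earlier cell. Just before $a$, its front is at or before the cell of $a$. Just before $a'$, its front is at the cell of $a'$. ∎

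Fix $0<\gamma\le1/2$. Let $h_1$ be the least power of two that is at least $1/\gamma$, and set
$$h_{i+1}=h_i^8,\qquad J=\lceil1/\gamma\rceil,\qquad M=h_{J+1}.$$
Assume $m\ge9qM^2$.

**Epochs.** Divide every lane into $M$ equal parts. A *crossing* is a pair consisting of an action and a lane whose front that action moves to another part. There are at most $4qmM$ crossings, and one action causes at most $4q$.

Cut the main part greedily into maximal runs with at most $m/M$ crossings each. Call these runs *epochs*. Each epoch except the last has at least $m/M-4q\ge m/(2M)$ crossings, so the number of epochs is
$$T\le8qM^2+1\le m.$$

Unless stated otherwise, stretches now refer to epochs. A lane is *active* at the cells of its stretch. It is active in a set of cells if it is active at one of them.

**Choice of scale.** Consecutive stretches of a lane share exactly one cell. The sizes of all stretches therefore sum to at most $4qm(m+T)\le8qm^2$. Choose $i\le J$ such that the stretches with size in $(m/h_{i+1},\,m/h_i]$ have total size at most $8q\gamma m^2$. Set
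$$h=h_i,\qquad K=h^4,\qquad\delta=h^{-2}.$$
Then $1/h\le\gamma$ and $K^2=h_{i+1}\le M$. A stretch is *long* if it has more than $m/h$ cells. Each lane has at most $h$ long stretches.

Divide the table into $K\times K$ *boxes* of $m/K\times m/K$ cells. A *slab* is a row or column of boxes. A lane *rests* in an epoch if its stretch lies in one box. Since $K$ divides $M$, a lane that does not rest takes part in a crossing. Thus, in each epoch,
$$\text{at most } \frac mM\le\frac{\delta m}{2K}\text{ lanes do not rest.}\tag{1}$$

**Definition 6 (Crowded zones).** A *corridor* of width $w=m$ consists of all lanes parallel to one axis. Its *zones* are the $K$ slabs perpendicular to them. A corridor of width $w=m/K$ consists of all lanes running along one slab. Its zones are the $K$ boxes of that slab.

A zone of a corridor is *crowded* in an epoch if at least $\delta w$ lanes of the corridor are active in it.

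Every lane belongs to two corridors. A horizontal slab can be crowded by vertical lanes, and a vertical slab by horizontal lanes. A box can be crowded by either kind.

By (1), at least $\delta w/2$ lanes of the corridor rest in a crowded zone. At least $\delta w/4$ of these share a direction. Fix such a direction and call it the *dominant direction* of the zone, for that corridor and epoch.

### 4.3 Reordering into Sweeps

Discard cells by the following rules, applied for all epochs. Cells that are not discarded *survive*.

**(D1)** Discard the cells of every stretch that is neither long nor contained in a box.

**(D2)** If a lane of a corridor is active in a crowded zone of that corridor and opposes the dominant direction, discard all cells of that lane in the zone.

**(D3)** If a box is crowded by neither kind of lane in an epoch, discard each of its cells at which both a horizontal and a vertical lane are active in that epoch.

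**(D4)** For each long horizontal stretch, consider its band and its epoch.

- (a) If the horizontal slab containing the band is not crowded, discard each cell of the band at which a vertical lane is active.
- (b) Discard each cell of the band that lies in a crowded vertical slab.

Treat long vertical stretches symmetrically.

**(D5)** If two opposite lanes of a band ever have their fronts in the same box at the same time, discard the cells of the band in that box.

**Lemma 3 (Few cells are discarded).** The rules discard at most $70q^2\gamma m^2$ cells.

*Proof.* *Rule (D1).* Stretches with size in $(m/K^2,m/h]$ contribute at most $8q\gamma m^2$ cells. Every other stretch concerned has at most $m/K^2$ cells and crosses a box boundary. Each lane has at most $K$ such stretches, so they contribute at most $4qm^2/K$ cells.

*Rule (D2).* Let $\lambda$ and $\mu$ be opposite lanes of one corridor. We claim that there is at most one zone in which, during some epoch, $\lambda$ is active while $\mu$ rests there.

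Number the zones in the order in which the front of $\lambda$ visits them. Suppose zones $z<z'$ both qualify, in epochs $e$ and $e'$ respectively. The front of $\mu$ visits the zones in the opposite order, so $e'<e$. But the front of $\lambda$ has reached $z'$ by the end of $e'$, so $\lambda$ is not active in $z$ during $e$. This proves the claim.

Each zone in which (D2) applies to $\lambda$ has at least $\delta w/4$ such lanes $\mu$, out of $qw$ in the corridor. There are therefore at most $4q/\delta$ such zones per corridor. The total is at most
$$4qm\cdot2\cdot\frac{4q}{\delta}\cdot\frac mK=\frac{32q^2m^2}{h^2}.$$

*Rule (D3).* Fix a box, and call an epoch *quiet* if the box is crowded by neither kind of lane. The epochs in which a given lane is active in the box form an interval.

Suppose a horizontal and a vertical lane are both active in the box in some quiet epoch. The first such epoch is also the first quiet epoch of whichever interval starts later. Charge the pair to the lane of that interval, breaking ties arbitrarily. Each lane is charged in a single quiet epoch, hence fewer than $\delta m/K$ times.

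There are $4qm/K$ lanes through the box, and each pair accounts for one cell. Summing over the $K^2$ boxes gives at most $4q\delta m^2$ cells.

*Rule (D4).* There are at most $4qmh$ long stretches. Part (a) discards fewer than $\delta m$ cells for each. In a crowded vertical slab, at least $\delta m/2$ of the $2qm$ horizontal lanes rest. So at most $4q/\delta$ vertical slabs are crowded in one epoch. The total is at most
$$4qmh\Bigl(\delta m+\frac{4q}{\delta}\cdot\frac mK\Bigr)\le\frac{20q^2m^2}{h}.$$

*Rule (D5).* Two opposite fronts move in opposite directions, so they are together in at most one box. Each of the $2m$ bands has $q^2$ opposite pairs. The total is at most $2q^2m^2/K$.

Since $1/h\le\gamma$, the sum is at most $(16q+54q^2)\gamma m^2\le70q^2\gamma m^2$. ∎

For an epoch $e$, let $G_e$ be the graph on the surviving cells in which two cells are adjacent if some stretch of $e$ contains both.

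**Lemma 4 (Every component misses a direction).** For every component $X$ of $G_e$, there is a direction such that no lane of that direction is active in $X$ during $e$.

*Proof.* All statements refer to epoch $e$. By (D1), every stretch through a surviving cell is long or contained in a box.

Suppose first that a cell of $X$ lies on a long stretch. By symmetry, assume this stretch is horizontal. Let $\Sigma$ be the horizontal slab containing it.

- If $\Sigma$ is not crowded, then by (D4a) no vertical lane is active at a surviving cell of the band of the stretch. So $X$ lies in that band and misses both vertical directions.
- If $\Sigma$ is crowded, then by (D4b) no long vertical stretch contains a surviving cell of $\Sigma$. All other stretches through surviving cells of $\Sigma$ stay in $\Sigma$, so $X\subseteq\Sigma$. By (D2), $X$ misses the direction opposite to the dominant direction of $\Sigma$.

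Suppose now that no cell of $X$ lies on a long stretch. Then $X$ lies in one box. If that box is crowded by either kind of lane, (D2) again excludes a direction. Otherwise, by (D3), no cell of $X$ has active lanes of both kinds. Adjacent cells share an active lane, so all lanes active in $X$ are of one kind. ∎

**Theorem 1 (Boundedly many sweeps suffice).** Let Assumptions 1 and 2(a) hold. For every $k\ge\Delta$ and $\eta>0$ there are $P$, $S$ and $m_0$, depending only on $k$, $\Delta$ and $\eta$, with the following property. If $m\ge m_0$, every cellular plan can be turned into a $(P,S)$-sweep plan by discarding at most $\eta m^2$ cells and reordering the remaining main actions.

*Proof.* Take $\gamma=\min\{1/2,\ \eta/(70q^2)\}$ and apply the rules above. Set
$$m_0=9qM^2,\qquad P=4(8qM^2+1),\qquad S=2(4qM+1).$$
Lemma 3 bounds the number of discarded cells. It remains to label the surviving actions.

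*Sweeps.* Give epoch $e$ the sweeps $4e-3,\dots,4e$, one of each heading. For each component of $G_e$, choose a direction $d$ that it misses. Assign its actions of epoch $e$ to the sweep of $e$ with heading $-d$. By Lemma 2(i), no knock opposes the heading of its sweep.

*Passes.* For each band, cut the main part into *periods*. An action that moves the front of a lane of the band to another box forms a *special* period by itself. The maximal runs between these actions are the *ordinary* periods. There are at most $4qK+1$ periods. During an ordinary period, the stretch of each lane of the band lies in one box.

Fix a period and a box whose cells in the band are not discarded by (D5). All knocks along the band in that period and box have the same direction. This is trivial for a special period, and follows from Lemma 2(i) and (D5) for an ordinary one. Attach that direction to the period and box. If there is no such knock, attach either direction along the band.

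Consider a surviving action assigned to sweep $p$, and its band perpendicular to $d_p$. If the action lies in period $j$ of that band, give it the pass $s\in\{2j-1,2j\}$ for which $d_{p,s}$ is the attached direction. Condition 1 of Definition 4 now holds. Sort the actions in sweep order, keeping the original order among actions with the same cell and label.

*Feasibility.* Let $a\prec a'$ be surviving actions. We show that $a$ still comes first.

If their epochs differ, $a$ has an earlier sweep. Otherwise, by Lemma 2(ii), they lie in one component and hence in one sweep $p$.

If they lie in different bands of that sweep, then $a'$ is a knock across the bands. Its direction must be $d_p$, so the band of $a$ is visited first.

If they lie in the same band but in different periods, $a$ has an earlier pass.

Finally, suppose they lie in the same band and period, which must be ordinary. If they share a cell, they share a label and keep their order. If not, Lemma 2(ii) places both cells in the stretch of one lane of the band during that period, and hence in one box. They then have the same pass $s$, with $d_{p,s}=d_{a'}$. This pass visits the cell of $a$ first. ∎

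### 4.4 Sweep Plans via Timetables

Fix $P$ and $S$. On a lane $\lambda$, define the *rank* of a label $(p,s)$ to be $(p,0)$ if $\lambda$ is parallel to $d_p$, and $(p,s)$ otherwise. Ranks are ordered lexicographically.

An object removed in the main part has the rank of the action that removes it. An object that is never removed has a top rank $\infty$. There are at most $R=P(S+1)+1$ ranks.

Let $W$ be a power of two dividing $m$, and divide each lane into $W$ equal *segments*.

**Definition 7 (Timetables and local plans).** A *timetable* for a lane $\lambda$ is a nondecreasing function $g_\lambda$ from its cells to ranks that is constant on each segment. A *state* of a band is a choice of timetables for its $2q$ lanes. A band has at most $\sigma=R^{2qW}$ states.

Fix a cell $c$ and states $\alpha$ and $\beta$ for its horizontal and vertical bands. A *local plan* for $c$ extracts some of the objects contained in $c$ as a prefix. It then executes actions whose bodies and clearance sets lie in $c$, with lexicographically nondecreasing labels. It must satisfy three conditions.

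**(C1)** It is feasible when only the objects contained in $c$ are present. It removes all targets among them and obeys condition 1 of Definition 4.

**(C2)** For each lane $\lambda$, every object contained in $c$ that meets $\lambda$ and is not removed in the prefix has rank at most $g_\lambda(c)$.

**(C3)** For each lane $\lambda$, every knock in the direction of $\lambda$ whose body meets $\lambda$ has rank at least $g_\lambda(c)$.

Let $F_c(\alpha,\beta)$ be the least cost of a local plan. Extracting everything is always allowed, so $0\le F_c\le Ck^2\Delta$. For fixed parameters, $F_c$ is computable in constant time.

Let $F_0$ be the cost of extracting all objects not contained in one cell. Given states $\alpha_y$ for the horizontal bands and $\beta_x$ for the vertical bands, define
$$\Phi(\alpha,\beta)=F_0+\sum_{x,y}F_{(x,y)}(\alpha_y,\beta_x).$$

**Lemma 5 (Timetables ↔ sweep plans).**

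(i) Every choice of states yields a plan of cost $\Phi(\alpha,\beta)$.

(ii) For every $(P,S)$-sweep plan $\Pi$, some choice of states satisfies
$$\Phi(\alpha,\beta)\le\operatorname{cost}(\Pi)+Ck^2\Delta\cdot\frac{4qR}{W}\,m^2.$$

*Proof.* (i) Extract the objects counted in $F_0$ and execute the prefixes of optimal local plans. Then merge their labeled actions in sweep order. By (C1), only a ray leaving its cell can be obstructed.

Let $a'$ be a knock in cell $c'$ with label $(p',s')$. Let $o$ be an object in another cell $c$ that meets its ray and is not removed in the prefix. Some lane $\lambda$ of direction $d_{a'}$ meets both $o$ and $B_{a'}$, with $c$ before $c'$. By (C2) and (C3),
$$\operatorname{rank}(o)\le g_\lambda(c)\le g_\lambda(c')\le\operatorname{rank}(a').$$
So $o$ is removed by an action with a label $(p,s)$, where $p\le p'$. If $p<p'$, it is removed in time. If $p=p'$ and $d_{a'}=d_p$, the band of $c$ is visited first. Otherwise $p=p'$ and $d_{a'}=d_{p,s'}$. The two cells then share a band of the sweep, and $s\le s'$. If $s=s'$, the pass visits $c$ first. In every case $o$ is removed before $a'$.

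(ii) For a lane $\lambda$, let $r_\lambda(i)$ be the largest rank in $\Pi$ of an object that meets $\lambda$ in its first $i$ cells and is not removed in the prefix. If there is none, use the least rank. On each segment, let $g_\lambda$ be the value of $r_\lambda$ at the last cell of the segment.

Call a segment *unstable* if it contains a cell $i$ with $r_\lambda(i)>r_\lambda(i-1)$. Each lane has at most $R$ unstable segments. At most $4qRm^2/W$ cells therefore lie in unstable segments, and each contributes at most $Ck^2\Delta$ to $\Phi$.

In every other cell, use the restriction of $\Pi$. Conditions (C1) and (C2) are immediate. For (C3), let $a'$ be a knock in cell $i$ of $\lambda$, in the direction of $\lambda$, whose body meets $\lambda$. All objects on $\lambda$ in earlier cells are removed before $a'$. By the sweep order, those removed in the main part have rank at most that of $a'$. Hence $\operatorname{rank}(a')\ge r_\lambda(i-1)$, which equals $g_\lambda$ on this stable segment. ∎

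No ordering constraint remains, since every choice of states is feasible. The following known argument [1, 3, 6] minimizes $\Phi$ approximately. It is included with a standard derandomization.

**Lemma 6 (Sampling).** Let $f_{xy}(\alpha,\beta)\in[0,1]$ be given for $1\le x,y\le m$, where each argument ranges over at most $\sigma$ values. Let $m\ge\lceil\sigma^2/\eta^2\rceil$ be a power of two. For fixed $\sigma$ and $\eta$, the sum $\sum_{x,y}f_{xy}(\alpha_y,\beta_x)$ can be minimized within $\eta m^2$ in time $O(m^4)$. A randomized algorithm achieves this error in expectation in time $O(m^2)$.

*Proof.* Let $r=\lceil\sigma^2/\eta^2\rceil$, and draw pairwise independent uniform indices $x_1,\dots,x_r$. For every guess $(\hat\beta_1,\dots,\hat\beta_r)$, choose each $\alpha_y$ to minimize $\sum_i f_{x_iy}(\alpha_y,\hat\beta_i)$. Then choose each $\beta_x$ to minimize $\sum_y f_{xy}(\alpha_y,\beta_x)$. Return the best outcome.

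Let $(\alpha^*,\beta^*)$ be optimal, and consider the guess $\hat\beta_i=\beta^*_{x_i}$. For fixed $y$ and $\alpha$, the sample mean of $f_{xy}(\alpha,\beta_x^*)$ has variance at most $1/(4r)$. The largest error over all $\alpha$ thus has expectation at most $\sigma/(2\sqrt r)$.

Choosing $\alpha_y$ instead of $\alpha^*_y$ raises the true mean by at most twice that error. So $(\alpha,\beta^*)$ has expected excess at most $m^2\sigma/\sqrt r\le\eta m^2$. Optimizing $\beta$ cannot increase this.

For the deterministic version, identify the indices with the field of $m$ elements and fix distinct elements $z_1,\dots,z_r$. Try all $m^2$ samples of the form $x_i=u+vz_i$. ∎

### 4.5 Approximate KP Solver

For $0<\varepsilon\le1$, set
$$k=\lceil64C\Delta^2/\varepsilon\rceil,\qquad\eta=\varepsilon/(16C\Delta).$$
Take $P$ and $S$ from Theorem 1, and let $W$ be the least power of two that is at least $4qR/\eta$. Instances below the constant size thresholds required above are solved by exhaustive search.

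> **Algorithm 1** SweepKPSolver, under Assumption 2(a)
>
> 1. Divide the table into cells of side $k$.
> 2. Compute $F_c(\alpha,\beta)$, with an optimal local plan, for every cell and every pair of states.
> 3. Choose the states by applying Lemma 6 to the functions $F_c/(Ck^2\Delta)$.
> 4. Extract the objects not contained in one cell, and execute the prefixes of the chosen local plans.
> 5. Execute the remaining actions of these local plans in sweep order.

**Theorem 2 (Approximation scheme).** Under Assumptions 1 and 2, for every fixed $\varepsilon>0$, a plan of cost at most $\mathsf{OPT}+\varepsilon N^2$ can be computed in time $O(N^4)$. A randomized algorithm always returns a plan, meets this bound in expectation, and takes time $O(N^2)$.

Consequently, for fixed $\rho>0$ and scenes with $n\ge\rho N^2$ targets, a plan of cost at most $(1+\varepsilon)\mathsf{OPT}$ can be computed in time $O(n^2)$. The same ratio is achieved in expectation in time $O(n)$.

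*Proof.* We may assume $\varepsilon\le1$.

*Case (a).* Algorithm 1 returns a plan by Lemma 5(i). By Lemma 1, Theorem 1, Lemma 5(ii) and Lemma 6, its cost exceeds $\mathsf{OPT}$ by at most
$$4C\Delta^2km^2+Ck^2\Delta\Bigl(\eta+\frac{4qR}{W}+\eta\Bigr)m^2\le\Bigl(\frac{16C\Delta^2}{k}+12C\Delta\eta\Bigr)N^2\le\varepsilon N^2,$$
using $km\le2N$. All steps other than step 3 take time $O(N^2)$.

*Case (b).* Let $k_0=\lceil8C\Delta^2/\varepsilon\rceil$ and assume $N\ge k_0$. Give every object an artificial extraction of cost $Ck_0^2\Delta$. This does not increase the optimum. Case (a), with the larger cost bound, gives a plan $\Pi'$ of cost at most $\mathsf{OPT}+\varepsilon N^2/2$. We convert it into a plan for the original actions.

A row or column of stacks can always be *lowered* to a given height by plain knocks in either direction along it. Take the outermost stack first, and work down each stack from the top.

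Begin by emptying in this way all rows and columns whose index modulo $k_0$ is less than $\Delta$. They contain at most $4\Delta^2N^2/k_0$ objects, so this costs at most $\varepsilon N^2/2$. The rest of the table falls into *tiles* separated by empty aisles of width $\Delta$. The clearance set of an action in one tile meets no other tile.

Call a tile *spoiled* if $\Pi'$ uses an artificial extraction in it. Follow $\Pi'$, executing only its actions in unspoiled tiles. Those tiles then evolve exactly as in $\Pi'$, so all clearance sets are free when needed.

The ray of a knock can be obstructed only by stacks in spoiled tiles. All stacks remain gapless, so no stack of an unspoiled tile on the ray reaches the level of the ray. Before the knock, lower the obstructing stacks to just below that level, by plain knocks in the same direction. When $\Pi'$ ends, the unspoiled tiles are empty. Clear what remains by plain knocks.

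The knocks in a spoiled tile cost at most $Ck_0^2\Delta$ in total, which one of its artificial extractions has already paid for. The final cost is at most $\operatorname{cost}(\Pi')+\varepsilon N^2/2$. Keeping a pointer to the outermost object of each lane makes the conversion take time $O(N^2)$.

*Dense scenes.* An action costs at least 1 and removes at most $\Delta^3$ objects. Hence $\mathsf{OPT}\ge\rho N^2/\Delta^3$. Apply the additive bound with $\varepsilon\rho/\Delta^3$ in place of $\varepsilon$. ∎

## 5 Hardness Results

This section tests the limits of Theorem 2 in a setting very close to [11]. A *half-grid scene* consists of identical cubes of $2\times2\times2$ sites, standing on the table at arbitrary integer positions. All are targets.

- A pick costs 1. It requires the two adjacent cube-sized regions along one axis to be empty.
- A knock costs 2. It requires only a clear ray, in any of the four directions.
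- In the variant *with extractions*, each cube can also be extracted at cost 3.

Assumption 1 holds with $\Delta=6$ and $C=3$. If all positions are even and there are no extractions, this is the problem solved in [11].

The reduction is from minimum vertex cover in cubic graphs, which is APX-hard [2]. In particular, it has no polynomial-time approximation scheme unless P = NP.

### 5.1 Gadgets

A set of cubes is *stuck* if both picks of each of its cubes are obstructed by other cubes of the set. The first removal from a stuck set is not a pick. The *extra cost* of a set of cubes is the cost of their removals minus their number.

A *lock* is a $2\times2$ square of four cubes. It is stuck. Knocking one of its cubes allows the other three to be picked.

An *arrow* consists of seven cubes in two layers. Measured across its forward direction, the rear cubes $b_1,\dots,b_4$ occupy
$$[0,2),\quad[2,4),\quad[4,6),\quad[6,8).$$
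Directly in front of them, the cubes $f_1,f_2,f_3$ occupy
$$[1,3),\quad[3,5),\quad[5,7).$$
The cube $f_2$ is the *key*.

**Lemma 7 (Arrows).** An arrow has extra cost at least 1. If its extra cost is 1, its first removal is a forward knock of the key. An isolated arrow can be cleared with this one knock, or with two backward knocks, followed by picks.

*Proof.* The sets $\{b_1,b_2,f_1,f_2\}$ and $\{b_3,b_4,f_2,f_3\}$ are stuck, and so is their union. If the extra cost is 1, there is a single knock and no extraction. This knock comes first and removes a cube common to both sets, which must be $f_2$. Only its forward ray avoids the other cubes of the arrow.

After this knock, $f_1$ and $f_3$ can be picked, and then the rear layer. Alternatively, after knocking $b_2$ and $b_3$ backward, $b_1$ and $b_4$ can be picked, and then the front layer. ∎

### 5.2 Reduction

Let $\Gamma$ be a cubic graph with $\nu$ vertices and minimum vertex cover size $\tau$. Then $\tau\ge\nu/2$. Fix an integer $L\ge1$.

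Use one horizontal strip for each vertex. Use two vertical strips, $e_{\mathrm I}$ and $e_{\mathrm{II}}$, for each edge $e$. Strips are 16 sites wide, and parallel strips are placed side by side. The horizontal and vertical strips cross in a rectangular *core*.

Each strip has two *trains* of $L$ arrows, one of type I and one of type II. They lie on opposite sides of the core and point toward it. Two empty sites separate consecutive arrows, and separate each train from the core.

Locks are placed at crossings of strips. A lock has a type in each of its two strips. Positions across a strip are as follows.

| Type | Extent of each arrow | Extent of its key | Cubes of a lock |
|---|---|---|---|
| I | $[0,8)$ | $[3,5)$ | $[4,6)$ and $[6,8)$ |
| II | $[5,13)$ | $[8,10)$ | $[5,7)$ and $[7,9)$ |

For each edge $e=uv$, with its endpoints in a fixed order, put four locks where strips $u$ and $v$ cross strips $e_{\mathrm I}$ and $e_{\mathrm{II}}$. A lock's type in its horizontal strip is the subscript of its vertical strip. Its type in its vertical strip is I if it lies in strip $u$, and II if it lies in strip $v$. Each of these four strips thus contains one lock of each type belonging to $e$.

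No gadget obstructs a pick in another gadget. The table gives two further properties.

**(G1)** The forward ray of a key meets all locks of its own type in its strip. It misses the locks of the other type and the opposite train.

**(G2)** The ray of any cube of a lock meets all $L$ arrows of the train on that side of the corresponding strip.

There are $8\nu L$ arrows and $6\nu$ locks. The number of cubes plus the number of gadgets is therefore
$$A=64\nu L+30\nu.$$

**Lemma 8 (Plans ↔ vertex covers).** There is a plan of cost $A+L\tau$ that uses no extractions. Conversely, suppose that extractions are forbidden or that $L=1$. Then any plan of cost $A+z$ yields, in polynomial time, a vertex cover of size at most $z/L$.

*Proof.* Let $U$ be a minimum vertex cover. In each strip $v\in U$, clear one train by backward knocks, outermost arrow first. Clear the locks of the strip toward the vacated side, nearest to that side first, with one knock each. Then clear the other train by forward knocks, innermost arrow first.

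Each vertical strip has now lost at least one of its two locks. By (G1), the train of that lock's type can be cleared by forward knocks. Clear the remaining lock, if any, toward the vacated side, and then clear the other train by forward knocks.

All locks are now gone, so the remaining horizontal trains can be cleared by forward knocks. Every gadget has used one knock, except for $L\tau$ arrows that used two.

For the converse, every gadget has extra cost at least 1. Call a gadget *cheap* if its extra cost is exactly 1. At most $z$ gadgets are not cheap. Call a strip *paid* if one of its trains has no cheap arrow.

Form a set $U$ as follows. Include each vertex whose strip is paid. Include an endpoint of $e$ for each paid vertical strip of $e$, and for each lock of $e$ whose first removal is an extraction. Each inclusion accounts for at least $L$ gadgets that are not cheap, and these sets of gadgets are disjoint. Hence $|U|\le z/L$.

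Suppose an edge $e=uv$ is not covered. Then none of its four strips is paid, and each of its four locks is first touched by a knock. Consider the earliest of these four knocks. Its ray runs along one of the four strips.

By (G2), a cube has already been removed from every arrow of the train on that side. One of these arrows is cheap. By Lemma 7, its first removal was a forward knock of its key. By (G1), the ray of that knock meets one of the four locks of $e$, so that lock was touched earlier still. This is a contradiction. ∎

**Theorem 3 (Limits of approximation).** Fix $0<\rho<1$. Unless P = NP, the following hold for half-grid scenes.

(i) With extractions, there is no exact polynomial-time algorithm, even if the cubes cover a fraction at least $\rho$ of the table.

(ii) With extractions and no density requirement, there is no polynomial-time approximation scheme.

(iii) Without extractions, there is no polynomial-time approximation scheme, even if the cubes cover a fraction at least $\rho$ of the table.

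*Proof.* The construction fits in a square of side $O(\nu+L)$. To *pad* it, add a solid square of $s\times s$ cubes, with $s$ odd, diagonally beyond it. Leave two empty sites in each coordinate, so that no ray or clearance set links the two parts. Some $s=O_\rho(\nu+L)$ makes the covered fraction at least $\rho$.

The optimal extra cost of the solid square is $(s-1)^2/2$, with or without extractions. For the lower bound, we use the face count of [11]. The square has $(s-1)^2$ stuck $2\times2$ faces. A knocked cube has an empty neighboring position, so it belongs to at most two intact faces. An extraction has extra cost 2 and destroys at most four faces. For the upper bound, knock $s-1$ cubes out of every second row, starting with the second, and pick all the others.

Padding therefore adds a known amount to the optimum, and every plan pays at least this amount on the solid square. Lemma 8 continues to hold with $A$ increased accordingly.

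For (i), take $L=1$ and pad. The optimum determines $\tau$.

For (ii), take $L=1$ and do not pad. For (iii), take $L=\nu$ and pad. In both cases $\mathsf{OPT}=A+L\tau\le\kappa L\tau$, for a constant $\kappa$ depending at most on $\rho$. By Lemma 8, a plan of cost at most $(1+\varepsilon)\mathsf{OPT}$ gives a vertex cover of size at most $(1+\kappa\varepsilon)\tau$. An approximation scheme for planning would thus give one for vertex cover in cubic graphs. ∎

## 6 Discussion

Exact KP planning does not survive a half-block departure from the grid, unless P = NP. Near-optimal planning extends much further. For dense scenes satisfying Assumptions 1 and 2, it is possible regardless of the shapes, the gripper and the costs. The reason is that fronts move monotonically and opposing fronts pass each other only once. This forces almost all of any plan into boundedly many sweeps.

*The role of a last resort.* Dense half-grid scenes have an approximation scheme with extractions (Theorem 2), and none without them unless P = NP (Theorem 3). Without extractions, a lock of four cubes can control the cost of a whole train of objects. With them, such an obstruction can be removed at bounded cost.

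*Limitations.* The bounds on $P$ and $S$ are doubly exponential in a polynomial of $1/\varepsilon$, and the constants in the running time are larger still. Algorithm 1 settles a question of complexity and is not proposed as a practical solver. The multiplicative guarantee concerns total cost, including picks. For the number of knocks in the unit-cost setting, the guarantee is additive. The proofs use a fixed spatial resolution, bounded height, four knock directions and unconstrained placement.

It remains open whether polynomially many sweeps in $1/\varepsilon$ suffice, and whether the scheme extends to diagonal knocks. It is also open whether Assumption 2 is needed for boxes that cover the table without any gaps.
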